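\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{hyperref}

\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\closr}{\mathbf{closr}}
\newcommand{\App}{\mathit{Apply}}
\newcommand{\IO}{\mathit{IOMatch}}

\title{Defunctionalization of Higher-Order Constrained Horn Clauses: A Proof without Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Higher-order constrained Horn clauses (HoCHC) express safety problems for higher-order programs. Pham, Ramsay and Ong gave a defunctionalization algorithm that turns a HoCHC problem into a well-sorted first-order problem, and proved that the input is solvable if and only if the output is. Their proof of the harder direction compares two fixed-point iterations and imports two theorems about a continuous semantics.

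We give a short, self-contained proof for the same algorithm. The setting is also the same: programs are simply sorted, the first-order background theory is arbitrary, constraints are monotone in any propositional variables, and closures are built by free constructors. We read each closure as an upper bound on a relation. One formula, recursive in the sort, then converts any solution of the output into a solution of the input, and one induction on terms verifies it. The proof uses no least models, iteration, continuity or proof calculus.
\end{abstract}


\section{Introduction}

\subsection{Background}

Constrained Horn clauses are a common input language for program verifiers \cite{BMR}. Cathcart Burn, Ong and Ramsay \cite{COR} introduced their higher-order version, together with an equivalent formulation as safety problems for monotone logic programs. To make first-order solvers applicable, Pham, Ramsay and Ong \cite{PRO} adapted Reynolds's defunctionalization \cite{Reynolds} to these problems. Their algorithm replaces partially applied relations by first-order data called closures.

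Their main theorem says that the algorithm is \emph{complete} (a solvable source problem has a solvable target) and \emph{sound} (the converse). Completeness is the easier half, since a source solution gives a meaning to every well-sorted closure. Soundness is harder. A target solution describes a higher-order relation only on the arguments that closures name, whereas a source solution must be defined on all arguments.

\subsection{Related work}

\paragraph{Defunctionalization.}
The soundness proof in \cite{PRO} iterates the one-step consequence operators of source and target, relates their stages, and passes to the limit. The source operator need not be continuous. The proof therefore invokes two results from a working paper of Jochems: the operator is continuous in a different, continuous semantics, and that semantics has the same solvable problems as the monotone one. Direct extraction of a source solution is considered in \cite[Appendix~C.2]{PRO} and set aside. We carry out such an extraction.

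\paragraph{Other first-order reductions.}
Ong and Wagner \cite{OW} prove that the standard and Henkin semantics of HoCHC agree on satisfiability, and that a different first-order translation is sound and complete. Their development rests on the completeness of a resolution calculus, proved using a transfinitely constructed canonical model, quasi-continuity and standardisation. It also yields compactness and semi-decidability results, which we do not address.

Charalambidis, Rondogiannis and Symeonidou \cite{CRS} treat definitional higher-order programs without a background theory. They show that the minimum model agrees on ground atoms with the minimum model of the ground instantiation. They use a logical relation between values and ground terms that is \emph{equality} at the propositional sort. Their argument needs an existence lemma for related values, and a monotonicity theorem of Bezem about the minimum ground model. Our relation is an \emph{inequality} at that sort. A greatest related value then exists with no hypothesis on the first-order model.

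\paragraph{Logical relations and refinement types.}
Our ingredients have precedents. Logical relations are classical \cite{Plotkin}, and an inequational one, within a single frame, appears in \cite[Definition~19]{OW}. The refinement types of \cite{COR} describe relations by upper bounds, and we treat a closure much like an infinite intersection of such types. Our formula~\eqref{eq:h} is an order-theoretic right Kan extension \cite[Chapter~X]{MacLane}. It is akin to the adjoint maps by which \cite{COR} compares the standard and monotone semantics.

\subsection{Contributions}

We reprove the correctness of the algorithm of \cite{PRO} (Theorem~\ref{thm:main}), for all orders and all background theories. We keep the conventions of that paper: top-level variables have arrow sorts, and constraints are monotone in any propositional variables.

The new part is soundness. We write down a source solution explicitly from an arbitrary target solution. This removes the comparison of iterations, the passage to the limit, and both theorems about the continuous semantics. For completeness we use the evaluation of closures from \cite{PRO}. We adjust it so that the extracted valuation is monotone and also satisfies the clauses for ill-sorted closures.

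The same formula reproves the equivalence of the standard and monotone semantics from \cite{COR}. The statement for HoCHC (Corollary~\ref{cor:hochc}) therefore needs no imported theorem either.

\subsection{Outline of this paper}

Section~\ref{sec:prelim} fixes definitions, and Section~\ref{sec:example} shows the idea on an example. Section~\ref{sec:algorithm} recalls the algorithm, defines the two extractions and derives the main theorem. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:pre} justifies the preprocessing, and Appendix~\ref{app:meaning} contains the two inductions on terms, one for each direction. Appendix~\ref{app:types} checks sorts, and Appendix~\ref{app:standard} treats the standard semantics.


\section{Preliminaries} \label{sec:prelim}

\subsection{Higher-order logic}

\subsubsection{Syntax}
Fix a first-order signature $\Sigma$, a constraint language over it, and a background theory $Th$. The base sorts $b \in \mathbb{B}$ are the sort $o$ of propositions and the sorts $\iota$ of individuals. Relational sorts $\rho$, argument sorts $\sigma$ and goal terms are given by
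\begin{gather*}
\rho ::= o \mid \sigma \to \rho, \qquad \sigma ::= b \mid \rho, \\
M, N ::= t \mid x \mid M\,N \mid \lambda x{:}\sigma.\,M \mid M \land N \mid M \lor N \mid \exists x{:}\sigma.\,M.
\end{gather*}
Here $t$ ranges over \emph{constraint terms}: the terms and formulas of the constraint language, including $\mathtt{true}$, $\mathtt{false}$ and the variables of base sort. A constraint term and its free variables have base sorts. Goal terms are well-sorted in the usual sense, and the body of an abstraction has a relational sort. A logical constant that lacks arguments is read as its $\eta$-expansion.

\subsubsection{Semantics}
Let $A$ be a $\Sigma$-structure. Order each universe $A_\iota$ discretely, and let $A_o = \{0 \le 1\}$. The \emph{standard frame} $\St$ and the \emph{monotone frame} $\MM$ both interpret $b$ as $A_b$. The set $\St\sem{\sigma\to\rho}$ consists of all functions $\St\sem{\sigma} \to \St\sem{\rho}$, and $\MM\sem{\sigma\to\rho}$ consists of the monotone functions $\MM\sem{\sigma} \to \MM\sem{\rho}$. Functions are ordered pointwise. For either frame $\FF$, each $\FF\sem{\rho}$ is a complete lattice with pointwise meets. Its top element $\top$ is the empty meet.

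The value $\FF\sem{M}(\eta)$ of a term under a valuation $\eta$ is defined as usual, with $\land$ as minimum and $\lor$, $\exists$ as maximum. As the monotone semantics requires, constraint terms over $\Sigma$ are taken to be monotone in their free variables of sort $o$. This is vacuous if they contain only individual variables. Then $\MM\sem{M}(\eta)$ is well defined and monotone in $\eta$, since every term-forming operation is monotone.

\subsection{Logic program safety problems}

A \emph{problem} is a triple $\PP = (\Delta, P, G)$. The non-empty finite environment $\Delta$ lists the \emph{top-level} relational variables; all other variables are \emph{local}. As in \cite{PRO}, top-level variables have arrow sorts, which a dummy argument can arrange. The program $P$ has one equation $X = P(X)$ for each $X$ in $\Delta$, where $P(X)$ is a goal term of the sort of $X$. The goal $G$ has sort $o$. Neither $P(X)$ nor $G$ has free local variables.

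A valuation $\alpha$ of $\Delta$ in $\FF$ is a \emph{model} of $P$ if $\FF\sem{P(X)}(\alpha) \le \alpha(X)$ for all $X$. It is an \emph{$\FF$-solution over $A$} if also $\FF\sem{G}(\alpha) = 0$. As a \emph{monotone problem}, $\PP$ is \emph{solvable} if it has an $\MM$-solution over every model of $Th$.

A HoCHC problem \cite{COR} consists of a goal $G$ and finitely many clauses $\forall \bar x.\, F \Rightarrow X\,\bar x$, where $F$ is a goal term of sort $o$ and the variables $\bar x$ are distinct. It is solvable if, over every model of $Th$, some standard valuation satisfies the clauses and falsifies $G$. Its \emph{associated problem} has the equations $X = \lambda \bar x.\,F_1 \lor \dots \lor F_n$, which collect the clauses with head $X$. The valuations sought are exactly the $\St$-solutions of the associated problem.


\section{Defunctionalization on an example} \label{sec:example}

Consider this program over the natural numbers, taken from \cite{PRO}:
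\[
\mathit{Add} = \lambda n, a, b.\; a + n = b, \qquad
\mathit{Twice} = \lambda f, a, b.\; \exists c.\; f\,a\,c \land f\,c\,b.
\]
Defunctionalization represents the binary relation $\mathit{Add}\;n$ by a closure $C^1_{\mathit{Add}}(n)$. If $d$ represents $f$, then $C^1_{\mathit{Twice}}(d)$ represents $\mathit{Twice}\;f$. In the intended model of the target program, each such closure $d$ behaves as a relation $r_d = \{(a, a+n_d) \mid a \in \mathbb{N}\}$.

To recover a source model $\alpha$, we must define $\alpha(\mathit{Twice})(f)$ for every binary relation $f$, and most of these are not of the form $r_d$. Returning the empty relation on them gives neither a monotone function nor a model \cite[Appendix~C.2]{PRO}. Instead, we use every closure that bounds $f$ from above:
\[
\alpha(\mathit{Twice})(f) \;=\; \bigcap \{\, r_{C^1_{\mathit{Twice}}(d)} \mid f \subseteq r_d \,\}.
\]
If there is no such closure, the result is the universal relation. This function is monotone, because a larger $f$ has fewer bounds. It satisfies the clause for $\mathit{Twice}$, because $f \subseteq r_d$ implies $f \circ f \subseteq r_d \circ r_d \subseteq r_{C^1_{\mathit{Twice}}(d)}$. The general soundness proof repeats this construction at every sort.


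\section{Algorithm} \label{sec:algorithm}

Subsections~\ref{sec:pre} and~\ref{sec:defun} recall the algorithm of \cite{PRO}, with its inference rules written as equations.

\subsection{Preprocessing} \label{sec:pre}

Call a goal term \emph{flat} if it contains no abstraction and quantifies only over base sorts. Preprocessing removes higher-order quantifiers, lifts inner abstractions to the top level, and $\eta$-expands. Over each structure $A$, it does not affect whether an $\MM$-solution exists (Appendix~\ref{app:pre}). Afterwards $G$ is flat, and each equation has the form
\begin{equation} \label{eq:source}
X = \lambda x_1{:}\sigma_1, \dots, x_m{:}\sigma_m.\; F, \qquad m \ge 1, \quad F \text{ flat of sort } o.
\end{equation}
Until Theorem~\ref{thm:main} we assume that $\PP$ has this form. When $X$ is given, the symbols $m$, $x_i$, $\sigma_i$ and $F$ refer to its equation.

\subsection{Defunctionalization algorithm} \label{sec:defun}

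\subsubsection{Transformation of terms}
Add a base sort $\closr$ with equality. Put $\sigma' = \sigma$ if $\sigma$ is a base sort, and $\sigma' = \closr$ otherwise. For each $X$ and $0 \le k < m$, add a constructor
\[
C^k_X : \sigma'_1 \to \dots \to \sigma'_k \to \closr.
\]
For each $B \in \mathbb{B} \cup \{\closr\}$, the target environment $\Delta'$ contains
\[
\App_B : \closr \to B \to \closr \to o, \qquad \IO_B : \closr \to B \to o.
\]

A local variable of sort $\sigma$ is given the sort $\sigma'$. A flat term $M$ of base sort becomes a term $M'$. A flat term $M$ of arrow sort becomes a formula $M^z$, which says that the fresh variable $z$ is a closure for $M$:
\begin{gather*}
t' = t, \qquad (M \land N)' = M' \land N', \qquad (M \lor N)' = M' \lor N', \\
(\exists x{:}b.\,M)' = \exists x{:}b.\,M', \qquad x^z = (z = x), \qquad X^z = (z = C^0_X).
\end{gather*}
Here $x$ is local and $X$ is top-level. For an application with $M : \sigma \to \rho$, let $R(p,q)$ stand for $\App_{\sigma'}\,p\,q\,z$ if $\rho \ne o$, and for $\IO_{\sigma'}\,p\,q$ if $\rho = o$. Then $(M\,N)^z$, respectively $(M\,N)'$, is
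\begin{alignat*}{2}
&\exists p.\; M^p \land R(p, N') &\qquad& \text{if $\sigma$ is a base sort,} \\
&\exists p.\; M^p \land \exists q.\,(N^q \land R(p,q)) && \text{otherwise,}
\end{alignat*}
where $p, q : \closr$ are fresh.

\subsubsection{Target problems}
The target is $\PP' = (\Delta', P', G')$. Each equation~\eqref{eq:source} contributes the following to $P'$, the first line once for each $1 \le k < m$:
\begin{align*}
\App_{\sigma'_k} &= \lambda p, x_k, z.\; \exists x_1, \dots, x_{k-1}.\; p = C^{k-1}_X x_1 \cdots x_{k-1} \land z = C^k_X x_1 \cdots x_k, \\
\IO_{\sigma'_m} &= \lambda p, x_m.\; \exists x_1, \dots, x_{m-1}.\; p = C^{m-1}_X x_1 \cdots x_{m-1} \land F'.
\end{align*}
Equations for the same variable are merged by disjunction, the empty disjunction being $\mathtt{false}$. The target is well-sorted. It is \emph{first order} in the sense that all its local variables, and all arguments of its top-level variables, have base sorts (Appendix~\ref{app:types}).

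A \emph{closure structure over $A$} is an expansion $A'$ of $A$ to the new signature in which the constructors are injective and have pairwise disjoint ranges. The finite constructor trees over $A$ form one. The target theory $Th'$ is the theory of these tree structures, as $A$ ranges over the models of $Th$. Thus:
\begin{quote}
($*$) Every model of $Th$ expands to a model of $Th'$, and every model of $Th'$ is a closure structure over a model of $Th$.
\end{quote}
This holds whether theories are read as classes of structures or as sets of first-order sentences, because injectivity and disjointness are first-order properties.

A \emph{solution} of $\PP'$ means an $\St$-solution. The monotone reading of $\PP'$ evaluates its formulas in the same way, but admits only \emph{monotone solutions}, in which every relation is monotone. This restricts only the second arguments of $\App_o$ and $\IO_o$. We cover both readings.

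\subsubsection{Semantics of the target}
Fix a structure $A$ and a closure structure $A'$ over it. Unfolding the definition, a valuation $\beta$ of $\Delta'$ is a model of $P'$ if and only if, for all $X$, all $d_i \in A'_{\sigma'_i}$ and all $1 \le k < m$,
\begin{gather}
\beta(\App_{\sigma'_k})\bigl(C^{k-1}_X(d_1,\dots,d_{k-1}),\, d_k,\, C^k_X(d_1,\dots,d_k)\bigr) = 1, \tag{A} \label{eq:A} \\
\St\sem{F'}(\beta, \bar x \mapsto \bar d) \le \beta(\IO_{\sigma'_m})\bigl(C^{m-1}_X(d_1,\dots,d_{m-1}),\, d_m\bigr). \tag{I} \label{eq:I}
\end{gather}

Given $\beta$ and a valuation $\theta$ of the local variables in $A'$, write $M \Downarrow d$ if the translation of $M$ yields $d$. At a base sort this means $d = \St\sem{M'}(\beta,\theta)$. At an arrow sort it means $\St\sem{M^z}(\beta,\theta[z \mapsto d]) = 1$. The following facts restate the translation; in the last two, $M$ has sort $\sigma \to \rho$.
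\begin{description}
\item[(T1)] $x \Downarrow d$ iff $d = \theta(x)$, and $X \Downarrow d$ iff $d = C^0_X$.
\item[(T2)] If $\rho \ne o$, then $M\,N \Downarrow c'$ iff $\beta(\App_{\sigma'})(c,d,c') = 1$ for some $c, d$ with $M \Downarrow c$ and $N \Downarrow d$.
\item[(T3)] If $\rho = o$, then $M\,N \Downarrow 1$ iff $\beta(\IO_{\sigma'})(c,d) = 1$ for some $c, d$ with $M \Downarrow c$ and $N \Downarrow d$.
\end{description}

\subsection{Valuation extraction}

The sort $\closr$ forgets source sorts, so we first single out the well-sorted closures. Put $D_b = A_b$, and generate the sets $D_\rho$ for $\rho \ne o$ inductively by the rule
\[
d_1 \in D_{\sigma_1}, \dots, d_k \in D_{\sigma_k} \;\Longrightarrow\; C^k_X(d_1,\dots,d_k) \in D_{\sigma_{k+1} \to \dots \to \sigma_m \to o} \qquad (0 \le k < m).
\]
By injectivity and disjointness, each of these closures is generated in exactly one way, and so has exactly one sort. Call $\theta$ \emph{sorted} if $\theta(x) \in D_\sigma$ for each local variable $x$ of source sort $\sigma$.

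\subsubsection{From source to target}
Let $\alpha$ be a valuation of $\Delta$ in $\MM$. The map $e : D_\sigma \to \MM\sem{\sigma}$, called $\mathrm{expand}_\alpha$ in \cite{PRO}, is the identity at base sorts and is otherwise given by
\[
e\bigl(C^k_X(d_1,\dots,d_k)\bigr) = \alpha(X)\,e(d_1) \cdots e(d_k).
\]
Define a valuation $\alpha^\flat$ of $\Delta'$ as follows. For $c \in D_{\sigma\to\rho}$ and $d \in D_\sigma$, put
\begin{alignat}{2}
&\alpha^\flat(\App_{\sigma'})(c,d,c') = 1 \iff c' \in D_\rho \text{ and } e(c') \le e(c)\,e(d) &\quad& \text{if } \rho \ne o, \label{eq:flatA} \\
&\alpha^\flat(\IO_{\sigma'})(c,d) = e(c)\,e(d) && \text{if } \rho = o. \label{eq:flatI}
\end{alignat}
On all remaining arguments, both relations take the default value $1$.\footnote{In \cite{PRO} the default for $\IO$ is $0$. That can violate \eqref{eq:I}: if $X = \lambda f{:}\iota\to o, n{:}\iota.\,\mathtt{true}$, then $\IO_\iota$ must hold of the ill-sorted closure $C^1_X(C^0_X)$.} The valuation $\alpha^\flat$ is monotone. Indeed, for fixed $c$ and $c'$, its values depend on an argument $d$ of sort $o$ either not at all or through the monotone function $e(c)$.

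\subsubsection{From target to source}
The next lemma is the main tool. It assumes nothing about the operations ``$\cdot$'', not even monotonicity or extensionality.

\begin{lemma} \label{lem:h}
Let $\FF \in \{\St,\MM\}$. Let $(E_\sigma)$ be any family of sets with $E_b = A_b$ at base sorts, equipped with operations $\cdot : E_{\sigma\to\rho} \times E_\sigma \to E_\rho$. Let $h_b$ be the identity, and put
\begin{equation} \label{eq:h}
h_{\sigma\to\rho}(c)(v) \;=\; \bigwedge \{\, h_\rho(c \cdot d) \mid d \in E_\sigma,\; v \le h_\sigma(d) \,\}.
\end{equation}
This defines maps $h_\sigma : E_\sigma \to \FF\sem{\sigma}$. For all $f \in \FF\sem{\sigma\to\rho}$ and $c \in E_{\sigma\to\rho}$,
\begin{equation} \label{eq:star}
f \le h(c) \iff f\,v \le h(c \cdot d) \text{ for all } v, d \text{ with } v \le h(d).
\end{equation}
\end{lemma}
\begin{proof}
The definition is by recursion on the sort, and the meet exists in the complete lattice $\FF\sem{\rho}$. Increasing $v$ shrinks the set in \eqref{eq:h}, so $h(c)$ is monotone and belongs to the frame. Finally, $f \le h(c)$ says that, for every $v$, the value $f\,v$ is a lower bound of that set. This is \eqref{eq:star}. \qed
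\end{proof}

Now let $\beta$ be any valuation of $\Delta'$. For $c = C^k_X(d_1,\dots,d_k) \in D_{\sigma\to\rho}$ and $d \in D_\sigma$, define $c \cdot d \in D_\rho$ by
\[
c \cdot d = \begin{cases} C^{k+1}_X(d_1,\dots,d_k,d) & \text{if } \rho \ne o, \\ \beta(\IO_{\sigma'})(c,d) & \text{if } \rho = o. \end{cases}
\]
Lemma~\ref{lem:h} gives maps $h : D_\sigma \to \MM\sem{\sigma}$. The source valuation extracted from $\beta$ is
\[
\beta^\sharp(X) = h(C^0_X).
\]

\subsection{Meaning preservation}

Each direction rests on one lemma comparing a flat term with its translation. Both lemmas are proved by induction on the term in Appendix~\ref{app:meaning}.

\subsubsection{First direction}
Under $\alpha^\flat$, everything that the translation yields lies below the source value.

\begin{lemma} \label{lem:first}
Let $M : \sigma$ be flat, let $\theta$ be sorted, and take $\Downarrow$ with respect to $\alpha^\flat$ and $\theta$. If $M \Downarrow d$, then $d \in D_\sigma$ and $e(d) \le \MM\sem{M}(\alpha, e \circ \theta)$.
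\end{lemma}

\begin{theorem} \label{thm:first}
If $\alpha$ is an $\MM$-solution of the preprocessed problem $\PP$ over $A$, then $\alpha^\flat$ is a monotone solution of $\PP'$ over $A'$.
\end{theorem}
\begin{proof}
Conditions \eqref{eq:A} and \eqref{eq:I} hold trivially wherever the default value applies. In every other instance, each $d_i$ involved lies in $D_{\sigma_i}$, because closures are uniquely generated. Then \eqref{eq:A} follows from \eqref{eq:flatA} and the definition of $e$. For \eqref{eq:I}, Lemma~\ref{lem:first} and the fact that $\alpha$ is a model give
\[
\St\sem{F'}(\alpha^\flat, \bar x \mapsto \bar d) \le \MM\sem{F}(\alpha, \bar x \mapsto e(\bar d)) \le \alpha(X)\,e(d_1) \cdots e(d_m).
\]
By \eqref{eq:flatI}, the last term is the right-hand side of \eqref{eq:I}. So $\alpha^\flat$ is a model. Lemma~\ref{lem:first} also gives $\St\sem{G'}(\alpha^\flat) \le \MM\sem{G}(\alpha) = 0$. \qed
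\end{proof}

\subsubsection{Second direction}
Under $\beta^\sharp$, the source value lies below something that the translation yields.

\begin{lemma} \label{lem:second}
Let $\beta$ satisfy \eqref{eq:A}. Let $M : \sigma$ be flat, let $\theta$ be sorted, and take $\Downarrow$ with respect to $\beta$ and $\theta$. Let $\eta$ be a valuation of the local variables in $\MM$ with $\eta \le h \circ \theta$. Then there is $d \in D_\sigma$ with $M \Downarrow d$ and $\MM\sem{M}(\beta^\sharp, \eta) \le h(d)$.
\end{lemma}

\begin{theorem} \label{thm:second}
If $\beta$ is any solution of $\PP'$ over $A'$, then $\beta^\sharp$ is an $\MM$-solution of the preprocessed problem $\PP$ over $A$.
\end{theorem}
\begin{proof}
We must show $\MM\sem{P(X)}(\beta^\sharp) \le h(C^0_X)$ for each $X$. By $m$ applications of \eqref{eq:star}, it suffices to show that
\[
\MM\sem{F}(\beta^\sharp, \bar x \mapsto \bar v) \;\le\; \beta(\IO_{\sigma'_m})\bigl(C^{m-1}_X(d_1,\dots,d_{m-1}),\, d_m\bigr)
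\]
whenever $d_i \in D_{\sigma_i}$ and $v_i \le h(d_i)$ for all $i$. By Lemma~\ref{lem:second}, the left-hand side is at most $\St\sem{F'}(\beta, \bar x \mapsto \bar d)$. By \eqref{eq:I}, this is at most the right-hand side. So $\beta^\sharp$ is a model. Lemma~\ref{lem:second} also gives $\MM\sem{G}(\beta^\sharp) \le \St\sem{G'}(\beta) = 0$. \qed
\end{proof}

\subsubsection{Correctness of the algorithm}
Combining the two directions gives the main theorem of \cite{PRO}.

\begin{theorem} \label{thm:main}
Let $\PP$ be a monotone problem as in Section~\ref{sec:prelim}, of any order and over any background theory. Let $\PP'$ be obtained from it by preprocessing and defunctionalization. Then $\PP'$ is well-sorted and first order, and the following are equivalent:
\begin{enumerate}
\item $\PP$ is solvable;
\item $\PP'$ has a monotone solution over every model of $Th'$;
\item $\PP'$ has a solution over every model of $Th'$.
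\end{enumerate}
\end{theorem}
\begin{proof}
Sorts are checked in Proposition~\ref{prop:types}. By Proposition~\ref{prop:pre}, we may assume that $\PP$ is preprocessed. In view of ($*$), Theorem~\ref{thm:first} shows that 1 implies 2, and Theorem~\ref{thm:second} shows that 3 implies 1. Trivially 2 implies 3. \qed
\end{proof}

\begin{corollary} \label{cor:hochc}
A HoCHC problem as in Section~\ref{sec:prelim} is solvable in the standard semantics if and only if the defunctionalization of its associated problem is solvable.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:standard}, the associated problem has an $\St$-solution over a given structure exactly when it has an $\MM$-solution. Apply Theorem~\ref{thm:main}. \qed
\end{proof}


\section{Conclusion} \label{sec:conclusion}

A safety problem asks only for some model that falsifies the goal, so an over-approximation of the program is enough. Formula~\eqref{eq:h} builds one directly from a first-order solution, and the recursion in the program is never unfolded. The resulting model is in general not the least one, and the proof never needs to compare it with the least one.


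\appendix

\section{Supplements for the defunctionalization algorithm} \label{app:pre}

Preprocessing consists of three steps.
\begin{enumerate}
\item Replace each $\exists x{:}\rho.\,M$ with $\rho \ne o$ by $M[(\lambda \bar y.\,\mathtt{true})/x]$.
\item While some abstraction $L$ occurs outside the leading abstractions of a right-hand side, replace it by $Y\,\bar y$ and add the equation $Y = \lambda \bar y.\,L$. Here $Y$ is fresh, and $\bar y$ lists free variables of $L$, including all the local ones.
\item $\eta$-expand each right-hand side to its full arity.
\end{enumerate}
Step 2 terminates because each replacement lowers the number of such occurrences. The resulting equations have the form~\eqref{eq:source}, and the goal is flat.

\begin{proposition} \label{prop:pre}
Over any structure $A$, a problem has an $\MM$-solution if and only if its preprocessed form has one.
\end{proposition}
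\begin{proof}
Step 1 preserves values, because a monotone function attains its maximum at $\top$. Step 3 also preserves values.

Consider one replacement in step 2. A solution $\alpha$ of the old problem extends to the new one by $\alpha(Y) = \MM\sem{\lambda\bar y.\,L}(\alpha)$, since $Y\,\bar y$ and $L$ then have the same value. Conversely, under a solution of the new problem, the value of $L$ is at most that of $Y\,\bar y$, for all values of the local variables. By monotonicity, restoring $L$ cannot increase the value of a right-hand side or of the goal. Dropping $Y$ therefore leaves a solution of the old problem. \qed
\end{proof}


\section{Supplements for meaning preservation} \label{app:meaning}

In both proofs, $\sem{M}$ abbreviates the source value of $M$ that appears in the lemma.

\subsection{First direction}

\begin{proof}[of Lemma~\ref{lem:first}]
We use induction on the term, for all sorted $\theta$. At a base sort, the claim reads $\St\sem{M'}(\alpha^\flat,\theta) \le \sem{M}$. For a constraint term it is an equality, since $e$ is the identity at base sorts. It is preserved by $\land$ and $\lor$. It is preserved by $\exists x{:}b$, using the same witness on both sides. For a variable of arrow sort, local or top-level, the claim holds with equality by (T1).

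Consider $M\,N$ with $M : \tau \to \rho$. Whenever $M \Downarrow c$ and $N \Downarrow d$, the induction hypothesis gives $c \in D_{\tau\to\rho}$ and $d \in D_\tau$. Since $\sem{M}$ is monotone, it also gives
\[
e(c)\,e(d) \le \sem{M}\,e(d) \le \sem{M}\,\sem{N} = \sem{M\,N}.
\]
If $\rho \ne o$ and $M\,N \Downarrow c'$, choose $c, d$ by (T2). Then \eqref{eq:flatA} gives $c' \in D_\rho$ and $e(c') \le e(c)\,e(d) \le \sem{M\,N}$. If $\rho = o$, only the case $M\,N \Downarrow 1$ needs an argument. Choose $c, d$ by (T3). Then \eqref{eq:flatI} gives $1 = e(c)\,e(d) \le \sem{M\,N}$. \qed
\end{proof}

\subsection{Second direction}

\begin{proof}[of Lemma~\ref{lem:second}]
We use induction on the term, for all $\theta$ and $\eta$ as in the statement. At a base sort, the claim reads $\sem{M} \le \St\sem{M'}(\beta,\theta)$. For a constraint term it holds by monotonicity, since $\eta \le \theta$ on variables of base sort. It is preserved by $\land$ and $\lor$. It is preserved by $\exists x{:}b$, using the same witness on both sides. For a local variable $x$ of arrow sort take $d = \theta(x)$, and for a top-level variable $X$ take $d = C^0_X$.

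Consider $M\,N$ with $M : \tau \to \rho$. The induction hypothesis gives $c \in D_{\tau\to\rho}$ and $d \in D_\tau$ with
\[
M \Downarrow c, \qquad N \Downarrow d, \qquad \sem{M} \le h(c), \qquad \sem{N} \le h(d).
\]
By \eqref{eq:star}, $\sem{M\,N} \le h(c \cdot d)$. If $\rho \ne o$, then $M\,N \Downarrow c \cdot d$ by \eqref{eq:A} and (T2), as required. If $\rho = o$, then (T3) gives
\[
h(c \cdot d) = \beta(\IO_{\tau'})(c,d) \le \St\sem{(M\,N)'}(\beta,\theta),
\]
which proves the claim. \qed
\end{proof}


\section{Type preservation} \label{app:types}

\begin{proposition} \label{prop:types}
The target of a well-sorted problem is well-sorted and first order.
\end{proposition}
\begin{proof}
Preprocessing replaces terms by terms of the same sort. For flat $M$, induction shows that $M'$ has the sort of $M$ when that is a base sort, and that otherwise $M^z$ has sort $o$, given $z : \closr$. Only application is not immediate. There the second argument of $\App_{\sigma'}$ or $\IO_{\sigma'}$ is $N' : \sigma$ if $\sigma$ is a base sort, and $q : \closr$ otherwise. In both cases it has sort $\sigma'$, and the other arguments have sort $\closr$.

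Hence $G'$ and each $F'$ have sort $o$. In the equations of $P'$, the constructors receive arguments $x_i : \sigma'_i$, as declared. So each right-hand side has the sort prescribed by $\Delta'$. All local variables, and all arguments of variables in $\Delta'$, have sorts in $\mathbb{B} \cup \{\closr\}$. \qed
\end{proof}


\section{Standard semantics} \label{app:standard}

The following equivalence is due to Cathcart Burn, Ong and Ramsay \cite{COR}. It is used only in Corollary~\ref{cor:hochc}, and it is a second application of Lemma~\ref{lem:h}.

\begin{proposition} \label{prop:standard}
Over any structure $A$, a problem as in Section~\ref{sec:prelim} has an $\St$-solution if and only if it has an $\MM$-solution.
\end{proposition}
\begin{proof}
Let $\EE$ and $\FF$ be the two frames, in either order. Apply Lemma~\ref{lem:h} with $E_\sigma = \EE\sem{\sigma}$ and $c \cdot d = c(d)$. By induction on sorts, \eqref{eq:h} shows that each $h_\sigma$ is monotone and that $h_\rho(\top) = \top$.

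We claim that for every goal term $M$, and valuations $\eta$ in $\FF$ and $\theta$ in $\EE$ of its free variables,
\[
\eta \le h \circ \theta \quad\Longrightarrow\quad \FF\sem{M}(\eta) \le h\bigl(\EE\sem{M}(\theta)\bigr).
\]
The proof is by induction on $M$. Variables are covered by the hypothesis, and constraint terms, $\land$ and $\lor$ by monotonicity. Application and abstraction are the two directions of \eqref{eq:star}. For $\exists x{:}\sigma$, every witness $v \in \FF\sem{\sigma}$ lies below some $h(d)$: take $d = v$ at a base sort, and $d = \top$ otherwise.

If $\gamma$ is an $\EE$-solution, the claim gives
\[
\FF\sem{P(X)}(h \circ \gamma) \le h\bigl(\EE\sem{P(X)}(\gamma)\bigr) \le h(\gamma(X))
\]
for every $X$, and $\FF\sem{G}(h \circ \gamma) \le \EE\sem{G}(\gamma) = 0$. So $h \circ \gamma$ is an $\FF$-solution. \qed
\end{proof}


\end{document}
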